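# The limits of ranks for detecting changes in the variability of functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Depth-based changepoint procedures order the pooled sample once and then use only the ranks. We determine how small a change in the covariance operator can be detected in this way, optimizing over every rule for ranking the pooled sample and every test based on the ranks. We consider $n$ independent centered curves, Gaussian up to i.i.d. random scale factors, with segment lengths proportional to $n$. Suppose that the covariance operators have effective rank at least $r$, where $r\le\sqrt n$, and let $\varepsilon$ be the Hilbert–Schmidt size of the change relative to the trace. The minimax detection boundary for rank tests is $\varepsilon^2\asymp1/\{n\min(r,\log n)\}$ (Theorem 3.1). For Gaussian curves, the boundary for unrestricted tests is $1/(nr)$. In this range, ranks are therefore rate optimal if and only if $r=O(\log n)$. The lower bound covers all depth functions and all optimal transport ranks of the pooled sample, with no regularity conditions (Theorem 3.2). The upper bound is attained by an explicit distribution-free test which needs no moments. The same boundary governs locating an epidemic period to within a small fraction of the sample (Corollary 3.1).

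***Keywords—*** Depth function, Covariance operator, Rank statistics, Minimax testing, Changepoint

## 1 Introduction

Ramsay and Chenouri (2021) detect changes in the variability of curves by ranking the curves according to their depth in the pooled sample and maximizing a Kruskal–Wallis statistic. Their procedure, called FKWC, is robust and distribution-free. Its guarantees are stated in terms of the shift that a change induces in the depth values. This leaves open how much of a change in the covariance operator survives the ranking, and whether a better depth, or a better use of the ranks, could preserve all of it.

In fixed dimension, ranks can be very efficient. The optimal transport ranks of Hallin et al. (2021) and Deb and Sen (2023) satisfy Chernoff–Savage bounds for location over several families of distributions (Deb, Bhattacharya and Sen, 2021). The last paper leaves the high-dimensional theory open. Losses of power are known for particular constructions, such as graph-based tests (Bhattacharya, 2019) and transport ranks in high dimension (Ghosh et al., 2026). Those results do not exclude a better ranking. The minimax theory of covariance testing and covariance changepoints (Cai and Ma, 2013; Wang, Yu and Rinaldo, 2021; Moen, 2024) concerns procedures with access to all of the data.

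Our main result is the detection boundary for the whole class of pooled rank procedures. For the model described in the abstract and $1\le r\le\sqrt n$, the comparison is as follows.

| Available to the test | Boundary for $\varepsilon^2$ |
|---|---|
| The curves (Gaussian case) | $1/(nr)$ |
| The ranks, under the best possible ranking rule | $1/\{n\min(r,\log n)\}$ |

Thus ranks can exploit about $\log n$ effective dimensions, and no more. For example, for covariance matrices near the identity in dimension of order $\sqrt n$, the data reveal changes of Frobenius norm $n^{-1/4}$, while ranks require $(\log n)^{-1/2}$. The Kruskal–Wallis statistic is more limited still. Whatever the depth, its mean at the true changepoint can stay at the null value when $n\varepsilon^2\to0$ (Proposition 3.2).

A rank carries about $\log n$ bits, which suggests a link with inference under communication constraints (Acharya, Canonne and Tyagi, 2020; Barnes, Han and Özgür, 2020; Szabó, Vuursteen and van Zanten, 2023). Our upper bound borrows from that literature the idea of keeping a few signs after a random rotation. Its lower bounds, which constrain a separate message from each observation, do not apply here. Each rank depends on the entire sample, and the ranking rule may learn about the change from the pooled data. We instead delete observations one at a time, in a data-dependent order. Lemma A.4 is the key to finding an order in which every deletion has little effect.

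Section 2 gives the model and the proposed test. Section 3 states the results, which are proved in Appendix A.

## 2 Methodology

### 2.1 Preliminary assumptions

Let $\mathbb H$ be an infinite-dimensional separable Hilbert space, such as the square integrable vector-valued functions on a cube. Write $[n]=\{1,\dots,n\}$. Fix $\zeta\in(0,1/10]$ and a law $\Lambda$ on $(0,\infty)$.

**Condition 1.** There are integers $0=k_0<k_1<\dots<k_{\ell+1}=n$, with $\ell\ge1$ and $k_j-k_{j-1}\ge\zeta n$, such that
$$X_i=\varrho_iG_i,\qquad \varrho_i\sim\Lambda,\qquad G_i\sim N(0,K_j)\quad\text{for }k_{j-1}<i\le k_j .$$
All the $\varrho_i$ and $G_i$ are independent, and the $K_j$ are nonzero covariance operators.

This includes Gaussian processes and Student processes with any degrees of freedom. Let $\mathcal P(r,\varepsilon)$ be the set of laws satisfying Condition 1 with
$$\min_{j\le\ell+1}\frac{\operatorname{tr}K_j}{\|K_j\|_{\rm op}}\ge r,\qquad \max_{j\le\ell}\frac{\|K_{j+1}-K_j\|_{\rm HS}}{\operatorname{tr}(K_j+K_{j+1})}\ge\varepsilon .$$
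A test has *level* $\alpha$ if it rejects with probability at most $\alpha$ under every i.i.d. law on $\mathbb H$.

### 2.2 Ranking rules

**Definition 2.1.** A *ranking rule* is a measurable, possibly randomized, map $R$ from $\mathbb H^n$ to the permutations of $[n]$ such that, for every $x$ and every permutation $\pi$,
$$R(x_{\pi(1)},\dots,x_{\pi(n)})\overset{\rm d}=(R_{\pi(1)}(x),\dots,R_{\pi(n)}(x)).$$
A *rank procedure* is a possibly randomized function of $R(X_1,\dots,X_n)$.

The definition says only that the rule ignores the time stamps. It implies that the rank vector of an i.i.d. sample is uniformly distributed. With ties broken at random, it includes ranks based on any depth of the pooled sample, with or without derivatives. It also includes transport ranks, orderings along a Hamiltonian path, and orderings by any score learned without supervision.

### 2.3 Changepoint methodology

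For an orthonormal basis $(e_l)$ and independent standard normals $(w_l)$, we call $w(x)=\sum_lw_l\langle x,e_l\rangle$ a *white noise projection*. For small constants $c_0,c_1$, put
$$b=\lfloor c_0(r\wedge\log n)\rfloor,\qquad N=\lfloor c_1n\rfloor,\qquad M=2^b\lfloor N/2^{b+1}\rfloor .$$
Draw independent white noise projections $w_0,\dots,w_b$ and a Haar orthogonal $b\times b$ matrix $O$. Write $\mathbf w=(w_1,\dots,w_b)^\top$. Shuffle the sample and take three consecutive groups of $N$ curves.

1. Give the first group the ranks $1,\dots,N$, in increasing order of $|w_0(X)|$.
2. From the second group, compute the symmetric matrix $\hat S$ with
$$\hat S_{aa'}=\operatorname{med}\{w_a(X)/w_{a'}(X)\}\,\operatorname{med}\{w_{a'}(X)^2/w_1(X)^2\},\qquad a\le a'.$$
3. Assign in advance a pattern $z_t\in\{\pm1\}^b$ to each rank $t\in\{N+1,\dots,N+M\}$, using every pattern equally often. Give rank $t$ to the first unused curve in the third group with $\operatorname{sign}(O\hat S^{-1/2}\mathbf w(X))=z_t$.

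If step 3 cannot be completed, use the first $M$ curves of the third group. The remaining curves receive the remaining ranks in shuffled order. If $b<2$, omit steps 2 and 3 and the statistic $Z$ below.

Now divide the time axis into blocks of length $\lfloor\zeta n/2\rfloor$, with a remainder. For two blocks $I,I'$, label the observations in $I$ by $-1$, those in $I'$ by $+1$, and the others by independent fair signs. Let $Y_t$ be the label of the observation with rank $t$. With $\chi(z)=(z_az_{a'})_{a<a'}$, define
$$U=\frac1{N^2}\sum_{t=1}^NY_t\Big(t-\frac{N+1}2\Big),\qquad Z=\frac1{\sqrt M}\sum_{t=N+1}^{N+M}Y_t\,\chi(z_t).$$
The pair is *flagged* if $|U|>t_0/\sqrt N$ or $|Z|^2>\binom b2+t_0b$, where $t_0$ is a constant. The test rejects if some pair is flagged. Both statistics are functions of the ranks and the auxiliary signs alone.

## 3 Theoretical results

### 3.1 Detecting a change

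**Theorem 3.1.** *Fix $\alpha\in(0,1/2)$. There are positive constants $c,C,n_0$, depending only on $\alpha,\zeta,\Lambda$, such that the following hold for $n\ge n_0$ and $1\le r\le\sqrt n$.*

1. *If $\varepsilon^2\ge C/\{n(r\wedge\log n)\}$, then the test of Section 2.3, with suitable $c_0,c_1,t_0$, has level $\alpha$ and power at least $1-\alpha$ throughout $\mathcal P(r,\varepsilon)$.*
2. *If $\varepsilon^2\le c/\{n(r\wedge\log n)\}$, then for every ranking rule, every rank test of level $\alpha$ has power below $1/2$ at some member of $\mathcal P(r,\varepsilon)$.*

The main part of the lower bound is a statement about the entire rank vector.

**Theorem 3.2.** *There are universal constants $c,C,n_0>0$ and a sequence $\delta_n\to0$ with the following property. Let $n\ge n_0$, $r\ge1$ and $(n\vee r^2)\varepsilon^2\log n\le c$. In the Gaussian case, there is a prior on the members of $\mathcal P(r,\varepsilon)$ with $\ell=1$ and $|k_1-n/2|\le n^{2/3}$ under which, for every ranking rule,*
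$$d_{\rm TV}\big(\operatorname{Law}(R),\ \text{uniform}\big)\le C(n\vee r^2)\,\varepsilon^2\log n+\delta_n .$$

The next benchmark follows the arguments of Li and Chen (2012) and Cai and Ma (2013). We include it so that both boundaries refer to the same class and the same notion of level.

**Proposition 3.1.** *In the Gaussian case, there are $c,C>0$, depending only on $\alpha,\zeta$, such that the following hold for large $n$. If $\varepsilon^2\ge C/(nr)$, some test of level $\alpha$ has power at least $1-\alpha$ throughout $\mathcal P(r,\varepsilon)$. If $r\le\sqrt n$ and $\varepsilon^2\le c/(nr)$, no such test exists.*

Thus the loss in Theorem 3.1 does not come from requiring validity under every i.i.d. law. Theorem 3.2 and Proposition 3.1 show that every rank test is suboptimal whenever $\log n\ll r\ll n/\log n$.

Let $\mathcal W(k)$ be the Kruskal–Wallis statistic comparing the first $k$ ranks with the rest. Its null mean is $1$.

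**Proposition 3.2.** *There are universal $c,C>0$ and $\delta_n\to0$ such that the following holds in the Gaussian case for large $n$. If $r\le\sqrt n$ and $n\varepsilon^2\le c$, then for every ranking rule, some member of $\mathcal P(r,\varepsilon)$ with one changepoint satisfies*
$$\mathrm E\,\mathcal W(k_1)\le1+Cn\varepsilon^2+\delta_n.$$

For $1/\{n(r\wedge\log n)\}\ll\varepsilon^2\ll1/n$, ranks can therefore detect all changes in the class, while the Kruskal–Wallis statistic shows no asymptotic excess for some of them, whichever depth is used.

### 3.2 Locating an epidemic period

**Corollary 3.1.** *In the setting of Theorem 3.1, restrict $\mathcal P(r,\varepsilon)$ to $\ell=2$ and $K_3=K_1$. For suitable $c,C$ and large $n$:*

1. *If $\varepsilon^2\ge C/\{n(r\wedge\log n)\}$, a rank procedure estimates both changepoints to within $\zeta n$ with probability at least $1-\alpha$.*
2. *If $\varepsilon^2\le c/\{n(r\wedge\log n)\}$, every rank procedure misses $k_1$ by more than $n/9$ with probability at least $0.4$ at some member of the class.*

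**Remark 3.1.** The priors in the lower bounds are supported on the span of finitely many orthonormal functions, which may be chosen freely. The obstruction is therefore present for infinitely differentiable curves.

**Remark 3.2.** The lower bounds concern a single ordering of the pooled sample. They do not cover ranks recomputed within time windows, arrays of coordinatewise ranks, or permutation tests which retain the data. The test of Section 2.3 takes $r$ as an input. We do not determine the rank boundary for $r>\sqrt n$.

## References

Acharya, J., Canonne, C. and Tyagi, H. (2020). Distributed signal detection under communication constraints. *COLT*.

Adamczak, R., Litvak, A., Pajor, A. and Tomczak-Jaegermann, N. (2011). Sharp bounds on the rate of convergence of the empirical covariance matrix. *C. R. Math.* 349. arXiv:1012.0294.

Bakry, D., Gentil, I. and Ledoux, M. (2014). *Analysis and Geometry of Markov Diffusion Operators*. Springer.

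Barnes, L., Han, Y. and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR* 21.

Bauerschmidt, R. and Bodineau, T. (2019). A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.* 276.

Bhattacharya, B. (2019). A general asymptotic framework for distribution-free graph-based two-sample tests. *JRSS B* 81.

Cai, T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* 19.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.

Deb, N., Bhattacharya, B. and Sen, B. (2021). Pitman efficiency lower bounds for multivariate distribution-free tests based on optimal transport. arXiv:2104.01986.

Deb, N. and Sen, B. (2023). Multivariate rank-based distribution-free nonparametric testing using measure transportation. *JASA* 118.

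Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. *Ann. Probab.* 8.

Ghosh, A., Sherkar, V., Banerjee, B. and Ghosh, A. K. (2026). High-dimensional two-sample testing: from optimal transport to optimal derangements. arXiv:2610.38519.

Hallin, M., del Barrio, E., Cuesta-Albertos, J. and Matrán, C. (2021). Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. *Ann. Statist.* 49.

Li, J. and Chen, S. X. (2012). Two sample tests for high-dimensional covariance matrices. *Ann. Statist.* 40.

Moen, P. A. J. (2024). Minimax rates in variance and covariance changepoint testing. arXiv:2405.07757.

Ramsay, K. and Chenouri, S. (2021). Robust changepoint detection in the variability of multivariate functional data. arXiv:2112.01611.

Szabó, B., Vuursteen, L. and van Zanten, H. (2023). Optimal high-dimensional and nonparametric distributed testing under communication constraints. *Ann. Statist.* 51.

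Wang, D., Yu, Y. and Rinaldo, A. (2021). Optimal covariance change point localization in high dimensions. *Bernoulli* 27.

## Appendix A Proofs

Throughout, $n$ is large and $c,C$ may change from line to line. We write $\gamma$ for standard Gaussian measure and $|\cdot|$ for Euclidean and Hilbert–Schmidt norms. Besides the Gaussian concentration and logarithmic Sobolev inequalities, we use the following results. For (F1) and the first part of (F2), see Bakry, Gentil and Ledoux (2014).

- **(F1)** Suppose a probability measure has density $e^{-V}$ on a convex set, with $\nabla^2V\succeq I/\kappa$. Then $\operatorname{Var}f\le\kappa\,\mathrm E|\nabla f|^2$, and $\Pr(|f-\mathrm Ef|>t)\le2e^{-t^2/(2\kappa)}$ for 1-Lipschitz $f$.
- **(F2)** A nonzero polynomial $f$ of degree $m$ in Gaussian variables satisfies $\|f\|_p\le(p-1)^{m/2}\|f\|_2$ for $p\ge2$. It also satisfies $\Pr(|f|\le t\|f\|_2)\le Cmt^{1/m}$ (Carbery and Wright, 2001).
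- **(F3)** Take $D$ independent vectors in $\mathbb R^D$ whose unit linear forms have $\psi_1$ norm at most $C$, and whose largest norm exceeds $C\sqrt D$ with probability at most $e^{-\sqrt D}$. The matrix they form has operator norm at most $C'\sqrt D$ with probability at least $1-2e^{-c\sqrt D}$ (Adamczak et al., 2011, Theorem 1).
- **(F4)** For an urn with $n$ balls of $J$ types, the type sequences of $m$ draws with and without replacement are within $2Jm/n$ in total variation (Diaconis and Freedman, 1980).

### A.1 The least favorable model

Put
$$q=\lceil r\vee\sqrt n\rceil,\qquad\sigma^2=128\varepsilon^2,\qquad s=\sigma^2q^2,\qquad\eta=s\log n,$$
and assume that $s$ is below a small universal constant. Identify a subspace of $\mathbb H$ with $\mathbb R^{2q}$. For $x=(u,v)\in\mathbb R^q\times\mathbb R^q$, let $\phi(x)=uv^\top$.

Let $\pi$ be the law of a $q\times q$ matrix $B$ with independent $N(0,\sigma^2)$ entries, conditioned on $\|B\|_{\rm op}\le3\sigma\sqrt q$. This event is convex and symmetric, has probability at least $1-e^{-q/2}$, and implies $|B|^2\le9s$. Define
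$$\Theta_B=\begin{pmatrix}0&B\\B^\top&0\end{pmatrix},\qquad p_B=\frac{dN(0,I+\Theta_B)}{d\gamma},\qquad\bar p_B=\frac{p_B+p_{-B}}2 .$$
With $\theta(B)=B(I-B^\top B)^{-1}$ and $h_B(x)=\langle\theta(B),\phi(x)\rangle$, we have
$$\log p_B(x)=h_B(x)-\tfrac12x^\top\Theta_B^2(I-\Theta_B^2)^{-1}x-\tfrac12\log\det(I-B^\top B).\tag{A.1}$$
The first term is odd in $B$. The others are even, and are bounded by $Cs$ when $|x|^2\le4q$. On the support of $\pi$,
$$|D\theta[A]|\le2|A|,\qquad|D^2\theta[A,A']|\le C|A||A'|.$$
Gaussian integration gives
$$\int p_Bp_{B'}\,d\gamma=\det(I-B^\top B')^{-1}.\tag{A.2}$$

Draw $B\sim\pi$ and independent fair signs $y_1,\dots,y_n$. Given these, draw independent latent vectors $\xi_i\sim N(0,I+y_i\Theta_B)$. The observations are
$$X_i=\tfrac12\xi_i+\tfrac{\sqrt3}2Z_i,\qquad Z_i\sim\gamma\text{ independent},$$
so that $X_i$ has conditional covariance $I+y_i\Theta_B/4$.

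Arrange the observations with the positive labels first, in random order within each label. This produces a sequence with one changepoint. With probability tending to one, $|k_1-n/2|\le n^{2/3}$ and $|B|\ge\sigma q/2$. On that event the effective ranks are at least $q$, and the relative change is $|B|/(4\sqrt2q)\ge\varepsilon$. Conditioning on this event defines the prior of Theorem 3.2. The conditioning costs $o(1)$ in total variation, so we work without it.

For a tuple $(x_t)_{t\in T}$ with $T\subseteq[n]$, let $\Phi_T$ be the matrix with rows $\phi(x_t)\in\mathbb R^{q^2}$. Call the tuple *regular* if
$$\max_{t\in T}|x_t|^2\le4q\qquad\text{and}\qquad\|\Phi_T\|_{\rm op}\le C_0q,$$
where $C_0$ is a large universal constant. Regularity is preserved by reordering and by passing to subtuples.

**Lemma A.1.** *The $\chi^2$ divergence of the law of $\xi=(\xi_1,\dots,\xi_n)$ from $\gamma^{\otimes n}$ is at most $Cs^2+Ce^{-cq}$. Under either law, $\xi$ is regular with probability at least $1-Ce^{-cq}$.*

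*Proof.* Let $M=B^\top B'$, so that $\|M\|_{\rm op}\le9s/q$. Expanding the logarithm of (A.2) and using $\cosh t\le e^{t^2/2}$,
$$\log\int\bar p_B\bar p_{B'}\,d\gamma\le\tfrac12(\operatorname{tr}M)^2+\tfrac12\operatorname{tr}(M^2)+Cs^3/q^2 .$$
For fixed $B$, the first two terms are a quadratic form in $B'$. The singular value decomposition of $B$ shows that its trace and its Hilbert–Schmidt norm are at most $|B|^2$. Since $n\le q^2$, we have $n\sigma^2|B|^2\le9s^2$. The moment generating function of a Gaussian quadratic form then gives
$$1+\chi^2=\mathrm E\Big(\int\bar p_B\bar p_{B'}\,d\gamma\Big)^n\le(1-e^{-q/2})^{-1}e^{Cs^2}.$$

Under $\gamma$, the unit linear forms of $\phi$ have bounded $\psi_1$ norm by (F2), and $|\phi(x)|\le|x|^2/2$. Regularity follows from chi-squared tail bounds and (F3), after padding the sample to size $q^2$. The Cauchy–Schwarz inequality transfers the bound to the other law. ∎

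Given $(x_t)_{t\in T}$, the posterior of $B$ is
$$\pi_T(dB)\propto\pi(dB)\prod_{t\in T}\bar p_B(x_t).$$
It is symmetric under $B\mapsto-B$. Given $B$ as well, the labels are independent with means $\tanh h_B(x_t)$. As in Bauerschmidt and Bodineau (2019), we control the dependent signs through a log-concave mixing variable.

**Lemma A.2.** *For a regular tuple, $\pi_T$ satisfies (F1) with $\kappa=2\sigma^2$. Consequently, for smooth even $f$,*
$$\operatorname{Var}_{\pi_T}f\le4\sigma^4\,\mathrm E_{\pi_T}|\nabla^2f|^2.\tag{A.3}$$

*Proof.* Differentiate in a direction $A$ with $|A|=1$. The map $\Sigma\mapsto x^\top\Sigma^{-1}x$ is convex, so
$$\partial_A^2\log p_B(x)\le\tfrac12\operatorname{tr}\big[\{(I+\Theta_B)^{-1}\Theta_A\}^2\big]\le2 .$$
The second derivative of the logarithm of a mixture is the posterior mean of the components' second logarithmic derivatives, plus the posterior variance of their first. By (A.1),
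$$\partial_A^2\sum_{t\in T}\log\bar p_B(x_t)\le2n+\sum_{t\in T}\langle D\theta[A],\phi(x_t)\rangle^2\le Cq^2\le\frac1{2\sigma^2}.$$
This proves the first claim. The partial derivatives of an even function are odd and hence have mean zero. Applying (F1) to $f$ and then to each partial derivative gives (A.3). ∎

### A.2 Deleting one observation

In this subsection and the next, $\eta$ is below a small universal constant and $p=30\log n$.

Fix $g:\{\pm1\}^n\to[0,1]$ and extend it multilinearly to $[-1,1]^n$. Bessel's inequality, under the product measure with means $m_t$, gives
$$\sum_t(1-m_t^2)\{\partial_tg(m)\}^2+\sum_{t<t'}(1-m_t^2)(1-m_{t'}^2)\{\partial_t\partial_{t'}g(m)\}^2\le\tfrac14 .\tag{A.4}$$
For a tuple indexed by $T$, set $m_t(B)=\tanh h_B(x_t)$ for $t\in T$, and $m_t(B)=0$ otherwise. Define
$$F_T=\int g(m(B))\,\pi_T(dB).$$
Then $F_{[n]}$ is the posterior mean of $g(y)$, and $F_\emptyset$ is the mean of $g$ under the uniform law.

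For $j\in T$ and $S=T\setminus\{j\}$, put
$$J_j(B)=\sum_{t\in S}(1-m_t^2)\{\partial_t\partial_jg(m)\}^2,\qquad\mathcal I_{T,j}=\mathrm E_{\pi_S}J_j .$$
By multilinearity, these do not depend on $x_j$. Bessel's inequality for $\partial_jg$ shows that $J_j\le1/4$.

**Lemma A.3.** *For every regular tuple, $\sum_{j\in T}\mathcal I_{T,j}\le C_1$, a universal constant. Moreover, there are Borel sets $E_{T,j}$ of tuples such that $\gamma\{x_j:x_T\in E_{T,j}\}\le e^{-p}$ for every $x_S$, and every regular $x_T\notin E_{T,j}$ satisfies*
$$|F_T-F_S|\le C\Big(\frac{\eta}{q}\sqrt{\mathcal I_{T,j}}+\frac{\eta^2}{q^2}\Big).\tag{A.5}$$

*Proof.* *Step 1: the sum of the $\mathcal I_{T,j}$.* The function $B\mapsto h_B(x_j)$ is odd and $4q$-Lipschitz. By Lemma A.2,
$$\pi_S(|h_B(x_j)|>1)\le2e^{-1/(64s)}\le n^{-2},\qquad\mathrm E_{\pi_S}\cosh h_B(x_j)\le C.$$
By (A.1), the density $d\pi_T/d\pi_S=\bar p_B(x_j)/\mathrm E_{\pi_S}\bar p_B(x_j)$ is therefore bounded below by a constant. Hence
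$$\mathcal I_{T,j}\le C\,\mathrm E_{\pi_T}\{(1-m_j^2)J_j\}+n^{-2}.$$
Sum over $j$ and use (A.4).

*Step 2: an identity.* Fix a regular $x_S$, and write $g(m(B))=f_0(B)+m_jf_1(B)$, where $f_0,f_1$ do not involve $x_j$. Let superscripts $\rm e$ and $\rm o$ denote even and odd parts in $B$. Since $m_j\bar p_B(x_j)=\{p_B(x_j)-p_{-B}(x_j)\}/2$ and $\pi_S$ is symmetric,
$$F_T-F_S=\frac{\Psi(x_j)}{\mathrm E_{\pi_S}\bar p_B(x_j)},\qquad\Psi(x)=\operatorname{Cov}_{\pi_S}\big(f_0^{\rm e}+f_1^{\rm o},\ p_B(x)\big).$$
The denominator is at least $1/2$ when $|x_j|^2\le4q$. It suffices to prove
$$\|\Psi\|_{L^p(\gamma)}\le C\big(\eta\sqrt{\mathcal I_{T,j}}/q+\eta^2/q^2\big).\tag{A.6}$$
Indeed, we may then let $E_{T,j}$ be the set where $x_S$ is regular and $|\Psi(x_j)|$ exceeds $e$ times this bound, and apply Markov's inequality.

Take $\omega$ in the unit ball of $L^{p/(p-1)}(\gamma)$ and set $W(B)=\int\omega p_B\,d\gamma$. Then
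$$\int\omega\Psi\,d\gamma=\operatorname{Cov}_{\pi_S}(f_1^{\rm o},W^{\rm o})+\operatorname{Cov}_{\pi_S}(f_0^{\rm e},W^{\rm e}).\tag{A.7}$$

*Step 3: the derivatives of $W$.* If $\beta_a$ are the singular values of $B$, then for $k=2p$,
$$\int p_B^k\,d\gamma=\prod_a(1-\beta_a^2)^{-(k-1)/2}\{1-(k-1)^2\beta_a^2\}^{-1/2}\le e^{k^2|B|^2}.$$
Here we used $k^2\beta_a^2\le9k^2s/q\le1/2$. Thus $\|p_B\|_{2p}\le e^{18ps}\le C$.

Let $n_B$ be the Lebesgue density of $N(0,I+\Theta_B)$. It satisfies $\partial n_B/\partial B_{aa'}=\partial_{u_a}\partial_{v_{a'}}n_B$. For a unit tensor $A$ of order $d\in\{1,2\}$ over $\mathbb R^{q\times q}$, the ratio $H=\langle A,\nabla_B^dn_B\rangle/n_B$ is therefore a Hermite polynomial of degree $2d$ in the whitened variable $(I+\Theta_B)^{-1/2}x$. It satisfies
$$\|H\|_{L^2(n_B)}\le\sqrt{(2d)!}\,\|(I+\Theta_B)^{-1}\|_{\rm op}^d\le C.$$
By Cauchy–Schwarz and (F2),
$$\|Hp_B\|_{L^p(\gamma)}\le\|p_B\|_{L^{2p}(\gamma)}\|H\|_{L^{2p}(n_B)}\le Cp^d.$$
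So $|\nabla W|\le Cp$ and $|\nabla^2W|\le Cp^2$. Lemma A.2 gives
$$\operatorname{sd}(W^{\rm o})\le C\sigma p,\qquad\operatorname{sd}(W^{\rm e})\le C\sigma^2p^2.\tag{A.8}$$

*Step 4: the derivatives of $f_0$ and $f_1$.* Both are functions of $h=\Phi_S\theta(B)$. We have $|\nabla_hf_1|^2\le J_j$, and so $|\nabla_Bf_1|^2\le Cq^2J_j$.

The matrix $\nabla_h^2f_0$ has off-diagonal entries $(1-m_t^2)(1-m_{t'}^2)\partial_t\partial_{t'}g$ and diagonal entries $-2m_t(1-m_t^2)\partial_tg$, evaluated with $m_j=0$. By (A.4), $|\nabla_hf_0|\le1$ and $|\nabla_h^2f_0|\le1$. The chain rule gives
$$\nabla_B^2f_0=(\Phi_SD\theta)^\top\nabla_h^2f_0\,(\Phi_SD\theta)+\langle\Phi_S^\top\nabla_hf_0,D^2\theta\rangle .$$
The first term has Hilbert–Schmidt norm at most $Cq^2$. The second has operator norm at most $Cq$ on a space of dimension $q^2$, so it obeys the same bound. By Lemma A.2,
$$\operatorname{sd}(f_1^{\rm o})\le C\sigma q\sqrt{\mathcal I_{T,j}},\qquad\operatorname{sd}(f_0^{\rm e})\le C\sigma^2q^2.\tag{A.9}$$
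Insert (A.8) and (A.9) into (A.7) and take the supremum over $\omega$. This proves (A.6). ∎

### A.3 Choosing the order of deletion

Each $E_{T,j}$ is unlikely given the other observations. This alone does not stop a ranking rule from making all of them occur, since they could all be the same event, for instance a parity constraint. The next lemma shows that the noise between $\xi$ and $X$ does stop it.

**Lemma A.4.** *Let $X=(X_1,\dots,X_m)$ consist of independent standard Gaussian vectors, and let $\xi=X/2+(\sqrt3/2)Z$, where $Z$ is an independent copy of $X$. Suppose that the Borel sets $E_1,\dots,E_m$ satisfy $\gamma\{x_j:x\in E_j\}\le e^{-L}$ for every $j$ and every $x_{-j}$. If $L$ exceeds a universal constant, then*
$$\Pr\Big(\#\{j:\Pr(\xi\in E_j\mid X)>e^{-L/10}\}\ge m/2\Big)\le e^{-mL/10}.$$

*Proof.* Realize the noise in two steps, $X'=(X+Z')/\sqrt2$ and $\xi=(X'+Z'')/\sqrt2$. Put
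$$u_j(x')=\Pr(\xi\in E_j\mid X'=x'),\qquad A_j=\{u_j>e^{-L/2}\}.$$
The vector $\xi_j$ is independent of $(X'_{-j},\xi_{-j})$. Markov's inequality therefore gives, for every $x'_{-j}$,
$$\gamma\{x'_j:x'\in A_j\}\le e^{-L/2}.\tag{A.10}$$

We claim that
$$\Pr(\xi\in E_j\mid X)>e^{-L/10}\quad\Longrightarrow\quad\Pr(X'\in A_j\mid X)>1/2.\tag{A.11}$$
This is vacuous if $E_j$ is null. Otherwise, let $Q$ be the standard normal quantile function. The Neyman–Pearson lemma for a Gaussian shift shows that $Q\circ u_j$ is 1-Lipschitz. Put $t=-Q(e^{-L/2})$, so that $t^2\ge0.9L$.

If the conclusion of (A.11) fails, then $Q(u_j(X'))\le-t$ with conditional probability at least $1/2$. By Gaussian concentration, $Q(u_j(X'))>-t/2$ with conditional probability at most $e^{-t^2/4}$. Hence
$$\mathrm E\{u_j(X')\mid X\}\le e^{-t^2/8}+e^{-t^2/4}\le e^{-L/10},$$
which proves (A.11).

Let $\mathcal D$ be the event in the statement, and write $\gamma(\mathcal D)=e^{-H}$, assuming $H<\infty$. Conditionally on $X\in\mathcal D$, the vector $X'$ has a law $\nu$ with density $f(x')=e^H\gamma(\sqrt2\mathcal D-x')$ relative to $\gamma$. By (A.11), $\sum_j\nu(A_j)\ge m/4$.

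Let $H_j$ be the average, under $\nu$, of the Kullback–Leibler divergence of $\nu(\,\cdot\mid x'_{-j})$ from $\gamma$. By (A.10) and the data processing inequality, $H_j\ge\nu(A_j)L/2-\log2$. The logarithmic Sobolev inequality in the $j$th vector gives $H_j\le\frac12\int|\nabla_j\log f|^2d\nu$. Summing,
$$mL/8-m\log2\le\tfrac12\int|\nabla\log f|^2\,d\nu .$$

Now $\nabla\log f(x')$ is the mean of a standard Gaussian vector conditioned on a set of measure $e^{-H}f(x')$. Jensen's inequality, applied to the Gaussian moment generating function, bounds the squared norm of such a mean by $2\{H-\log f(x')\}$. Since $\int\log f\,d\nu\ge0$, we conclude that $H\ge mL/8-m\log2\ge mL/10$. ∎

**Proof of Theorem 3.2.** Apply the ranking rule to the sample before it is arranged by label. Let $\iota(t)$ be the index with rank $t$, and let $Y_t=y_{\iota(t)}$.

By Definition 2.1, the rank vector of the arranged sample is distributed as a list of $\{t:Y_t=1\}$ in random order, followed by the other ranks in random order. If $Y$ were uniform on $\{\pm1\}^n$, this list would be a uniform permutation. It therefore suffices to bound $|\mathrm Eg(Y)-F_\emptyset|$ uniformly over $g:\{\pm1\}^n\to[0,1]$.

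Given $\xi$, the labels are independent of $(X,R)$. Thus
$$\mathrm Eg(Y)=\mathrm EF_{[n]}(\xi_{\iota(1)},\dots,\xi_{\iota(n)}).$$
By Lemma A.1, we may compute the right side with $\xi\sim\gamma^{\otimes n}$, at a cost of $Cs+o(1)$. Under that law, $\xi=X/2+(\sqrt3/2)Z$ with $Z$ standard Gaussian and independent of $(X,R)$.

Apply Lemma A.4, with $L=p=30\log n$, to the sets $(E_{T,j})_{j\in T}$ for every nonempty $T\subseteq[n]$ and every injection of $T$ into the sample. There are at most $n^{2m}$ choices with $|T|=m$, and each fails with probability at most $n^{-3m}$. Hence, with probability at least $1-2/n$, the following holds for every nonempty $T$: more than half of the indices $j\in T$ satisfy
$$\Pr\big((\xi_{\iota(t)})_{t\in T}\in E_{T,j}\mid X,R\big)\le n^{-3}.\tag{A.12}$$

From now on, evaluate $F_T$ and $\mathcal I_{T,j}$ at $(\xi_{\iota(t)})_{t\in T}$, and let $\mathcal R$ be the event that $\xi$ is regular. By Lemma A.3, at least half of the indices $j\in T$ satisfy
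$$\mathrm E(\mathcal I_{T,j}1_{\mathcal R}\mid X,R)\le2C_1/|T|.\tag{A.13}$$
So some index satisfies both (A.12) and (A.13).

Starting from $T_n=[n]$, repeatedly delete the smallest such index. This yields a chain $T_n\supset\dots\supset T_0=\emptyset$ which is a function of $(X,R)$. By (A.5) and Jensen's inequality,
$$\mathrm E\big(|F_{[n]}-F_\emptyset|1_{\mathcal R}\mid X,R\big)\le\sum_{m=1}^n\Big(\frac{C\eta}{q\sqrt m}+\frac{C\eta^2}{q^2}+n^{-3}\Big)\le C\eta+n^{-2},$$
because $n\le q^2$. The exceptional events have probability $o(1)$, uniformly in $r$, $g$ and the rule. Finally, $\eta\le C(n\vee r^2)\varepsilon^2\log n$. ∎

### A.4 The upper bound

**Lemma A.5.** *Fix $\alpha'>0$. The constants $c_0,c_1,t_0,C$ can be chosen so that the following hold for large $n$.*

1. *Under Condition 1 or an i.i.d. law, a pair of blocks whose observations all have the same law is flagged with probability at most $\alpha'$.*
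2. *For each member of $\mathcal P(r,\varepsilon)$ with $\varepsilon^2\ge C/\{n(r\wedge\log n)\}$, there is a $j\le\ell$ such that any given pair of blocks lying in segments $j$ and $j+1$ is flagged with probability at least $1-\alpha'$.*

*Proof.* Constants in this proof may depend on $\alpha',\zeta,\Lambda$. We call an event *likely* if it has probability at least $1-\alpha'/20$.

Classify the time points by block and segment. By (F4), for small $c_1$ we may treat the first $3N$ shuffled (curve, label) pairs as i.i.d., at a cost of $\alpha'/4$. In the situation of part 1, the labels are then fair signs independent of the curves. So $U$ has mean zero and variance at most $1/N$, and $|Z|^2$ has mean $\binom b2$ and variance at most $b^2$. Chebyshev's inequality proves part 1 for large $t_0$.

For part 2, put $\beta=|I|/n$, $\Delta_j=K_{j+1}-K_j$ and
$$d_j=\frac{|\operatorname{tr}\Delta_j|+|\Delta_j|}{\operatorname{tr}(K_j+K_{j+1})}.$$
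Given the projections, let $\tau_j^2$ and $S_j$ be the variance of $w_0(G)$ and the covariance matrix of $\mathbf w(G)$ for $G\sim N(0,K_j)$. If $\Delta_j$ has eigenvalues $\lambda_l$, then $S_{j+1}-S_j$ is distributed as $\sum_l\lambda_lg_lg_l^\top$, with independent $g_l\sim N(0,I_b)$. Analogous formulas hold for $S_j$ and $\tau_{j+1}^2-\tau_j^2$. Let $A$ be a large constant.

*Case 1: $d_j\ge A/\sqrt n$ for some $j$.* By (F2) and Markov's inequality, it is likely that
$$|\tau_{j+1}^2-\tau_j^2|\ge cd_j(\tau_{j+1}^2+\tau_j^2).$$
Let $V_l$ have the law of $|w_0(X)|$ in segment $l$, and let $V$ have the pooled law, all independently. Given $w_0$, the statistic $U$ is $(1-1/N)$ times a U-statistic of order two with bounded kernel. Its variance is at most $C/N$, and
$$\mathrm EU=(1-1/N)\,\beta\,\{\Pr(V<V_{j+1})-\Pr(V<V_j)\}.$$
The $V_l$ belong to one scale family, so every component of the pooled law contributes with the same sign. The contribution of segment $j$ alone is at least $c\min\{1,|\log(\tau_{j+1}/\tau_j)|\}$ in absolute value, because the difference of two independent copies of $\log V_j$ has a continuous positive density depending only on $\Lambda$. Thus $|\mathrm EU|\ge cd_j$. For large $A$, flagging is likely.

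*Case 2: $d_l<A/\sqrt n$ for all $l$.* Take a $j$ at which the relative change is at least $\varepsilon$. Then $r\wedge\log n\ge C/A^2$, so $b$ exceeds any prescribed constant once $C$ is large. Normalize $\operatorname{tr}K_1=1$, so that all the traces are $1+O(n^{-1/2})$.

Bernstein's inequality and a net of the unit sphere give $\mathrm E\|S_1-I\|_{\rm op}\le C'(\sqrt{b/r}+b/r)$. For small $c_0$, it is therefore likely that $\|S_1-I\|_{\rm op}\le1/10$. The matrix $E=S_{j+1}-S_j$ satisfies
$$\mathrm E|E|^2=b(\operatorname{tr}\Delta_j)^2+b(b+1)|\Delta_j|^2,\qquad\mathrm E(\operatorname{tr}E)^2=b^2(\operatorname{tr}\Delta_j)^2+2b|\Delta_j|^2,$$
and likewise at the other changepoints. By (F2) and Markov's inequality, it is likely that
$$|E|\ge cb\varepsilon,\qquad|\operatorname{tr}E|+\max_l|S_l-S_1|\le C'Ab/\sqrt n.\tag{A.14}$$

In segment $l$, the ratio $w_a/w_{a'}$ has median $(S_l)_{aa'}/(S_l)_{a'a'}$, and $w_a^2/w_1^2$ has median $(S_l)_{aa}/(S_l)_{11}$. Neither ratio involves $\varrho$. Unless constant, each has a density bounded below near its median. By Hoeffding's inequality, with probability $1-o(1)$ every entry of $\hat S-S_1/(S_1)_{11}$ is $O(n^{-0.45})$. Then the eigenvalues of $\hat S$ lie in $[1/2,2]$, and the matrices
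$$\Gamma_l=O\hat S^{-1/2}S_l\hat S^{-1/2}O^\top/(S_1)_{11}$$
satisfy $\|\Gamma_l-I\|_{\rm op}=O(n^{-0.4})$.

We next show that a fixed proportion of the change lies off the diagonal. For every real $t$, we have $|t|\operatorname{tr}\hat S\le|\operatorname{tr}E|+\sqrt b\,|E-t\hat S|$, and hence
$$|E|\le5|E-t\hat S|+4|\operatorname{tr}E|/\sqrt b .$$
Since $b^2\varepsilon^2\ge Cc_0b/(2n)$, (A.14) shows that for large $C$ the traceless part $D$ of $\Gamma_{j+1}-\Gamma_j$ has $|D|\ge cb\varepsilon$. Averaging over $O$, the squared norm of the diagonal of $D$ has mean $2|D|^2/(b+2)$. It is therefore likely that
$$\sum_{a<a'}(\Gamma_{j+1}-\Gamma_j)_{aa'}^2\ge cb^2\varepsilon^2.\tag{A.15}$$

Let $P_l(z)$ be the probability of pattern $z$ in segment $l$, and let $\bar P(z)$ be the pooled probability. Bounding the $N(0,\Gamma_l)$ density above and below by multiples of isotropic densities gives $P_l(z)=2^{-b}\{1+O(n^{-0.3})\}$. As $2^b\le n^{c_0}$, Chernoff's bound shows that step 3 is completed with probability $1-o(1)$.

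Given the patterns, the selected labels are independent, with means
$$\mu(z)=\beta\{P_{j+1}(z)-P_j(z)\}/\bar P(z)=O(n^{-0.3}).$$
Put $\hat\mu=2^{-b}\sum_z\mu(z)\chi(z)$. The arcsine formula for the correlation of Gaussian signs yields
$$\hat\mu_{aa'}=\frac{2\beta}\pi(\Gamma_{j+1}-\Gamma_j)_{aa'}+O(n^{-0.6}).$$
Since $\varepsilon\ge(n\log n)^{-1/2}$, (A.15) gives $M|\hat\mu|^2\ge cnb^2\varepsilon^2\ge c'Cb$.

Finally, write $Z=\sqrt M\hat\mu+Z_0$. Because $M^{-1}\sum_t\chi(z_t)\chi(z_t)^\top=I$, we have $\operatorname{Cov}Z_0\preceq I$. Also, $|Z_0|^2$ is a quadratic form in independent bounded centered variables, whose matrix is a projection of rank $\binom b2$. Its mean is $\binom b2-o(1)$ and its variance is $O(b^2)$. Thus
$$|Z|^2-\tbinom b2=M|\hat\mu|^2+O_P(\sqrt M|\hat\mu|+b),$$
and flagging is likely for large $C$. ∎

### A.5 Remaining proofs

**Proof of Proposition 3.1.** For two blocks of length $m$, pair their observations as $(X_i,X_i')$, and put
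$$D_i=X_i'\otimes X_i'-X_i\otimes X_i,\qquad T=\sum_{i<l}\langle D_i,D_l\rangle,\qquad V=\sum_{i<l}\langle D_i,D_l\rangle^2 .$$
Under any i.i.d. law, the $D_i$ are independent and symmetric. Conditioning on them up to sign gives $\Pr(T^2>V/\alpha')\le\alpha'$. Reject if this event occurs for some pair of blocks, where $\alpha'$ is $\alpha$ divided by the number of pairs.

For Gaussian blocks in segments $j$ and $j+1$, let
$$v=|K_j|^2+|K_{j+1}|^2\le\{\operatorname{tr}(K_j+K_{j+1})\}^2/r.$$
The covariance operator of $D_i$ has Hilbert–Schmidt norm at most $2v$. Hence
$$\mathrm ET=\tbinom m2|\Delta_j|^2,\qquad\operatorname{Var}T\le C(m^2v^2+m^3v|\Delta_j|^2),\qquad\mathrm EV\le Cm^2v^2 .$$
The test has the required power once $m|\Delta_j|^2/v$ exceeds a constant.

For the converse, let $q=\lceil r\rceil$, and let $B$ have independent fair entries $\pm\sigma$ with $\sigma^2=c/(nq)$. Use covariance $I+\Theta_B$ for the first $\lfloor n/2\rfloor$ observations and $I-\Theta_B$ for the rest. Since $|B|^2=cq/n\to0$, this law belongs to $\mathcal P(r,\sigma/\sqrt2)$. By (A.2), the divergence of the mixture from $\gamma^{\otimes n}$ satisfies
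$$1+\chi^2\le e^{n\sigma^4q^4}\,\mathrm Ee^{n\langle B,B'\rangle}\le e^{4c^2}\cosh(n\sigma^2)^{q^2}\le e^{5c^2}.\tag{A.16}$$
Taking $c$ small completes the proof. ∎

**Proof of Theorem 3.1.** Every segment contains a whole block. Part 1 follows from Lemma A.5, with $\alpha'$ equal to $\alpha$ divided by the number of pairs.

For part 2, multiplying the curves by i.i.d. factors from $\Lambda$ and then ranking them is itself a ranking rule. It therefore suffices to treat Gaussian curves. Use Theorem 3.2 if $r\ge\log n$, and (A.16) otherwise. For small $c$, either gives a prior on $\mathcal P(r,\varepsilon)$ under which the law of the ranks is at distance less than $1/2-\alpha$ from uniform. The average power of a rank test of level $\alpha$ is then below $1/2$. ∎

**Proof of Proposition 3.2.** Use the model of Section A.1, where now $s\le Cn\varepsilon^2$. Lemmas A.1 and A.2 require only that $s$ be small. With $a_t=t-(n+1)/2$ and $Y$ as in the proof of Theorem 3.2,
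$$\mathcal W(k_1)=\frac{n(n-1)}{4k_1(n-k_1)}\cdot\frac{\langle a,Y\rangle^2}{|a|^2}.$$
Condition on $R$ and a regular $\xi$. The function $B\mapsto\langle a,m(B)\rangle$ is odd, and its gradient has norm at most $Cq|a|$. By Lemma A.2,
$$\mathrm E(\langle a,Y\rangle^2\mid\xi,R)\le|a|^2+\mathrm E_{\pi_{[n]}}\langle a,m(B)\rangle^2\le(1+Cs)|a|^2 .$$
Irregular samples contribute at most $Cne^{-cq}|a|^2$. The event defining the prior has probability $1-o(1)$, and on it the first factor in $\mathcal W(k_1)$ is $1+o(1)$. So the prior average of $\mathrm E\mathcal W(k_1)$ is at most $1+Cs+o(1)$. ∎

**Proof of Corollary 3.1.** Since $K_3=K_1$, the proof of Lemma A.5 applies with $j=1$. Compare the first block with every other block. For small $\alpha'$, with probability at least $1-\alpha$, every block inside the epidemic period is flagged and no block disjoint from it is flagged. The left end of the first flagged block and the right end of the last are then within $\zeta n$ of $k_1$ and $k_2$.

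For the converse, take the prior from the proof of Theorem 3.1, with $c$ so small that the law of the ranks is within $0.1$ of uniform. Shift the sequence cyclically by $\lfloor n/8\rfloor$ or by $\lfloor3n/8\rfloor$. This gives two priors on epidemic models in the class, whose first changepoints differ by more than $2n/9$. By Definition 2.1, the two laws of the ranks are within $0.2$ of each other. Under at least one prior, any estimator therefore errs by more than $n/9$ with probability at least $0.4$. ∎
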